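# Lagrange Multipliers for Super Efficiency by a Single Separation

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the Lagrange multiplier theorem of Borwein and Zhuang for super efficient solutions of convex vector programs in normed spaces, under Slater's condition and for an ordering cone with a bounded base. The proof separates two convex sets once, and uses no scalarization theorem, scalar multiplier rule or dilating cone. When the constraint cone is closed, the saddle point theorem follows as well.

*Key words:* Super efficiency, Lagrange multiplier, bounded base, separation, saddle point

Borwein and Zhuang showed that, under Slater's condition and for an ordering cone with a bounded base, a positive linear operator removes the constraint from a convex vector program while preserving a given super efficient solution [B-Z 1, Theorem 6]. Their proof makes four appeals to the scalarization theorem of [B-Z 2], and also uses the scalar multiplier theorem. In this note we prove their result from the definitions. Super efficiency amounts to the positivity of a single distance, and one hyperplane yields a multiplier that leaves this distance unchanged.

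Multiplier theorems for set-valued maps were later obtained in [R-W 1] and [H-F-X 1], and a version with set-valued multipliers in [G-M 1]. The shortest earlier route we know is the one taken for equilibrium problems in [Gong 1]. It enlarges the ordering cone to a Henig dilating cone and separates in the product of the objective and constraint spaces. It then needs two auxiliary results: the equivalence of Henig efficiency with super efficiency, and a description of the interior of the dual cone. Our proof of the multiplier theorem needs neither the enlarged cone nor the interior of the dual cone. Its only preparation is Lemma 2, which is two applications of the triangle inequality.

The ingredients have precedents. Separation in the product space is the classical way to find multipliers [Luenberger 1, §8.3]. The condition in Lemma 2 is Fu's strict efficiency ([Fu 1]; see also [Zheng 1]), and its equivalence with super efficiency for bounded bases is known. The rank one form of the multiplier comes from [B-Z 1], and sufficiency is argued by an inclusion of sets in [G-M 1] too. What we contribute is the shorter argument obtained by working with the distance throughout.

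All spaces are real. We write $\operatorname{cone}A:=\{ta\mid t\ge0,\ a\in A\}$, and $S^+$ for the set of continuous linear functionals that are non-negative on $S$. Let $Y$ be a normed space with closed unit ball $B$, ordered by a convex cone $S$. A *base* of $S$ is a non-empty convex set $\Theta$ with $S=\operatorname{cone}\Theta$ and $0\notin\operatorname{cl}\Theta$. We fix a bounded base, so that for some constants $\delta$ and $R$

$$0<\delta\le\|\theta\|\le R\qquad\text{for all }\theta\in\Theta .$$

**Definition 1** ([B-Z 2]): A point $y$ of $A\subset Y$ is *super efficient*, written $y\in SE(A,S)$, if $\operatorname{cl}[\operatorname{cone}(A-y)]\cap(B-S)$ is bounded.

For a set $A$ containing $0$, the distance from $\operatorname{cone}A$ to $-\Theta$ is

$$\rho(A):=\inf\{\|ta+\theta\|\mid t\ge0,\ a\in A,\ \theta\in\Theta\}.$$

**Lemma 2:** *Let $\Theta$ be a bounded base of $S$ and let $0\in A\subset Y$. Then $0\in SE(A,S)$ if and only if $\rho(A)>0$.*

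*Proof:* Put $K:=\operatorname{cl}(\operatorname{cone}A)$. By continuity, $\rho(A)$ is the infimum of $\|k+\theta\|$ over $k\in K$ and $\theta\in\Theta$.

Suppose $K\cap(B-S)\subset MB$. If $\|k+\theta\|<r$, then $k/r\in K\cap(B-S)$, so $\delta\le\|\theta\|\le r+\|k\|\le(1+M)r$. Hence $\rho(A)\ge\delta/(1+M)$.

Suppose $\rho(A)>0$. If $k\in K\cap(B-S)$, then $\|k+\tau\theta\|\le1$ for some $\tau\ge0$ and $\theta\in\Theta$. Since $K$ is a cone, $\tau\rho(A)\le1$. Hence $\|k\|\le1+\tau R\le1+R/\rho(A)$. ∎

Now let $X$ be a linear space, $C\subset X$ a convex set, and $Z$ a normed space ordered by a convex cone $P$. Let $f:X\to Y$ be $S$-convex and $g:X\to Z$ be $P$-convex. The problem is

$$\text{(VMP)}\qquad \min\nolimits_S\{f(x)\mid x\in F\},\qquad F:=\{x\in C\mid g(x)\in-P\}.$$

**Definition 3** ([B-Z 1]): A *super efficient solution* of (VMP) is a point $x_0\in F$ with $f(x_0)\in SE(f(F)+S,S)$. For a problem without the constraint, $C$ takes the place of $F$.

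*Slater's condition* requires that

$$g(\tilde x)\in-\operatorname{int}P\qquad\text{for some }\tilde x\in C. \tag{1}$$

In [B-Z 1] this condition is printed without the minus sign. That is evidently a misprint, since the scalar theorem invoked there requires (1). The sign does matter.

**Example 4:** Take $X=Y=Z=C=\mathbb R$, $S=P=\mathbb R_+$, $f(x)=x$ and $g(x)=x^2$. Then $g(1)\in\operatorname{int}P$, and the only feasible point, $0$, is a super efficient solution. But $x+cx^2$ takes negative values for every $c\ge0$, so no multiplier exists. ∎

The one result we quote is the Hahn–Banach separation theorem. If $U$ and $W$ are disjoint non-empty convex subsets of a normed space and $U$ is open, there are a continuous linear functional $\Lambda$ and a number $\gamma$ with $\Lambda<\gamma$ on $U$ and $\Lambda\ge\gamma$ on $W$ [Rudin 1, Theorem 3.4(a)]. When $W$ is a cone containing $0$, it follows that $\Lambda<0$ on $U$ and $\Lambda\ge0$ on $W$.

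The next statement is Theorem 6 of [B-Z 1] with the sign corrected. The assumptions made there that $P$ is closed and pointed are not needed.

**Theorem 5:** *Let $X$ be a linear space, and let $Y$ and $Z$ be normed spaces ordered by convex cones $S$ and $P$, where $S$ has a bounded base. Let $C\subset X$ be convex, $f:X\to Y$ be $S$-convex and $g:X\to Z$ be $P$-convex, and assume (1). Then $x_0$ is a super efficient solution of (VMP) if and only if $x_0\in F$ and there is a continuous linear operator $T:Z\to Y$, with $T(P)\subset S$ and $Tg(x_0)=0$, such that $x_0$ is a super efficient solution of*

$$\min\nolimits_S\{f(x)+Tg(x)\mid x\in C\}.$$

*Proof:* Both conditions include $x_0\in F$. Subtracting a constant from $f$, we may assume $f(x_0)=0$. For an operator $T$ with $T(P)\subset S$ and $Tg(x_0)=0$, put

$$A:=f(F)+S,\qquad A_T:=(f+Tg)(C)+S .$$

By Lemma 2, we must show that $\rho(A)>0$ if and only if $\rho(A_T)>0$ for some such $T$.

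If $x\in F$, then $-Tg(x)\in S$. Hence $A\subset A_T$ and $\rho(A)\ge\rho(A_T)$, which proves sufficiency.

For necessity, let $\rho:=\rho(A)>0$ and consider the following subsets of $Y\times Z$:

$$W:=\{t\,(f(x)+s,\ g(x)+p)\mid t\ge0,\ x\in C,\ s\in S,\ p\in P\},$$

$$U:=\{(u-\theta,\ -q)\mid \|u\|<\rho,\ \theta\in\Theta,\ q\in\operatorname{int}P\}.$$

The cone $W$ is convex because $C$, $f$ and $g$ are, and $U$ is non-empty, open and convex. The two sets are disjoint. Indeed, at a common point either $t=0$, or $g(x)=-p-q/t\in-P$ and so $x\in F$. In both cases $u=ta+\theta$ for some $a\in A$, which contradicts $\|u\|<\rho$.

Separating $U$ from $W$ gives $\phi\in Y^*$ and $\lambda\in Z^*$ with

$$\phi(f(x)+s)+\lambda(g(x)+p)\ge0\qquad(x\in C,\ s\in S,\ p\in P), \tag{2}$$

$$\phi(u)<\phi(\theta)+\lambda(q)\qquad(\|u\|<\rho,\ \theta\in\Theta,\ q\in\operatorname{int}P). \tag{3}$$

Take $x=x_0$ and $s=0$ in (2). Then $\lambda\ge0$ on $g(x_0)+P$. This set contains $P$ and $g(x_0)$, because $-g(x_0)\in P$. Therefore $\lambda\in P^+$ and $\lambda g(x_0)=0$.

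If $\phi$ were zero, (2) would give $\lambda g(\tilde x)\ge0$, while (3) with $q=-g(\tilde x)$ would give $\lambda g(\tilde x)<0$. So we may scale $(\phi,\lambda)$ to make $\|\phi\|=1$. Letting $q\to0$ along a ray in (3) and taking the supremum over $u$, we get

$$\phi(\theta)\ge\rho\qquad\text{for all }\theta\in\Theta. \tag{4}$$

By (4), there is $e\in S$ with $\phi(e)=1$. Define $Tz:=\lambda(z)e$. This operator is continuous and linear, with $T(P)\subset S$, $Tg(x_0)=0$ and $\phi\circ T=\lambda$. Thus (2), with $p=0$, says that $\phi\ge0$ on $A_T$. By (4),

$$\|ta+\theta\|\ge\phi(ta+\theta)\ge\rho\qquad(t\ge0,\ a\in A_T,\ \theta\in\Theta).$$

Hence $\rho(A_T)\ge\rho>0$. ∎

Since $\rho(A)\ge\rho(A_T)$ always holds, the multiplier just constructed satisfies $\rho(A_T)=\rho(A)$. The boundedness of $\Theta$ was used only in Lemma 2.

The functionals $\phi$ and $\lambda$ also give the saddle point characterization of [B-Z 1, Theorem 7].

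**Theorem 6:** *In addition to the hypotheses of Theorem 5, let $P$ be closed. Then $x_0\in C$ is a super efficient solution of (VMP) if and only if there are $\phi$ in the norm-interior of $S^+$ and $\lambda\in P^+$ such that $L(x,\psi):=\phi f(x)+\psi g(x)$ satisfies*

$$L(x_0,\psi)\le L(x_0,\lambda)\le L(x,\lambda)\qquad\text{for all }x\in C,\ \psi\in P^+. \tag{5}$$

*Proof:* Again we may assume $f(x_0)=0$, and we put $A:=f(F)+S$.

If $x_0$ is a super efficient solution, take $\phi$ and $\lambda$ from the preceding proof. By (4), every functional within $\rho/R$ of $\phi$ is non-negative on $\Theta$, so $\phi\in\operatorname{int}S^+$. The first inequality in (5) reads $\psi g(x_0)\le0$, which holds by feasibility. The second follows from (2).

Conversely, assume (5). The linear function $\psi\mapsto\psi g(x_0)$ attains its maximum over the cone $P^+$ at $\lambda$, so that maximum is $0$. It follows that $-g(x_0)\in P$. Otherwise, separating the closed cone $P$ from a small open ball about $-g(x_0)$ would give $\psi\in P^+$ with $\psi g(x_0)>0$. Thus $x_0\in F$.

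For $x\in F$ we have $\phi f(x)\ge L(x,\lambda)\ge L(x_0,\lambda)=0$, so $\phi\ge0$ on $A$. Since $S^+$ contains a closed ball of some radius $\eta>0$ about $\phi$, we have $\phi(\theta)\ge\eta\|\theta\|\ge\eta\delta$ on $\Theta$. Hence $\rho(A)\ge\eta\delta/\|\phi\|>0$, and Lemma 2 applies. ∎

Theorem 7 of [B-Z 1] does not repeat the assumption that $P$ is closed, but it cannot be omitted. Take $X=Y=\mathbb R$, $S=\mathbb R_+$, $Z=\mathbb R^2$, $P=\{0\}\cup(0,\infty)^2$, $C=[-1,0]$, $f(x)=-x$ and $g(x)=(x,-1)$. Then (1) holds at $\tilde x=-1$, and (5) holds with $\phi=1$ and $\lambda=0$ at the infeasible point $x_0=0$.

## References

[B-Z 1] Borwein JM, Zhuang DM (1991) Super efficiency in convex vector optimization. ZOR – Methods and Models of Operations Research 35:175–184

[B-Z 2] Borwein JM, Zhuang D (1993) Super efficiency in vector optimization. Trans Amer Math Soc 338:105–122

[Fu 1] Fu WT (1997) On strictly efficient points of a set in a normed linear space (in Chinese). J Systems Sci Math Sci 17:324–329

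[G-M 1] García-Castaño F, Melguizo Padial MA (2024) A set-valued Lagrange theorem based on a process for convex vector programming. arXiv:2401.10161

[Gong 1] Gong XH (2008) Optimality conditions for vector equilibrium problems. J Math Anal Appl 342:1455–1466

[H-F-X 1] Hu X, Fang Z, Xiong Y (2013) Strict efficiency in vector optimization with nearly convexlike set-valued maps. Abstr Appl Anal 2013, Article ID 570918

[Luenberger 1] Luenberger DG (1969) Optimization by vector space methods. Wiley, New York

[R-W 1] Rong WD, Wu YN (1998) Characterizations of super efficiency in cone-convexlike vector optimization with set-valued maps. Math Methods Oper Res 48:247–258

[Rudin 1] Rudin W (1991) Functional analysis, 2nd edn. McGraw-Hill, New York

[Zheng 1] Zheng XY (1997) Proper efficiency in locally convex topological vector spaces. J Optim Theory Appl 94:469–486
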